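# Counting Rejection Clusters as Discoveries: FDR Bounds for LBORD with a Merging Distance Chosen after Seeing the Data

Claude

*Autonomous unpublished manuscript*

## Contents

1. Abstract
2. Introduction
3. Preliminaries: LBORD
4. Formalization of Cluster Discoveries
5. A Fixed Merging Distance
6. A Merging Distance Chosen after Seeing the Data
7. Clusters with at Least $r$ Members
8. Comparison with LORD++
9. Discussion
10. Conclusion

References

## 1. Abstract

Run the online testing method LBORD with non-increasing levels $\beta_j$, merge rejections that are at most $d$ steps apart, and count each cluster as one discovery. We ask what proportion of these discoveries contain no signal. The null p-values are assumed independent of each other and of the signals, and a cluster that begins within $d$ steps of time $0$ is not counted.

We prove that the worst-case false discovery rate (FDR) of the clusters at a fixed time is exactly $q_d=1-\prod_{j>d}(1-\beta_j)$. Our main result is that $d$ can be chosen after seeing the data at almost no cost: the expected *maximum* of the false discovery proportion over all $d\ge d_0$ is at most $q_{d_0}/(1-q_{d_0})$. If the initial cluster is counted too, the worst case of the expected maximum over all $d$ is $\frac32q_0+O(q_0^2)$.

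When all p-values are independent, nulls are uniform and signals are stochastically no larger than uniform, we also treat a minimum cluster size. Keeping only clusters of a prespecified minimum size, at a prespecified $d$, gives FDR at most $\frac{\pi^2}{6}q_d/(1-q_d)$. In contrast, the cluster FDR of LORD++ with its usual weights can be arbitrarily close to 1.

## 2. Introduction

Chen and Wang [3] adapt LBORD to streams whose signals arrive in clusters. One step of their argument treats a whole cluster of rejections as a single rejection, on the ground that LBORD restarts its levels after each one. They also compare methods by the number of clusters reported. Their error rate, however, counts individual hypotheses.

This suggests a question. If the clusters are the findings, is their FDR controlled? Ordinary FDR control does not settle it. A true cluster of 1000 rejections and 50 isolated false rejections give a false proportion below 5% among hypotheses, but 50/51 among clusters.

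There is a second difficulty. A true cluster is usually detected in pieces, so an analyst will join nearby pieces, and will probably decide what "nearby" means after looking at them. We show that LBORD, without any modification, tolerates both steps. Under the assumptions of Section 3 we obtain:

1. the exact worst-case cluster FDR at each merging distance (Theorem 5.1);
2. nearly the same bound for the maximum over all merging distances (Theorem 6.1);
3. under a stronger assumption, bounds for clusters of a minimum size (Theorems 7.1 and 7.2), the first of which also covers the Cluster-Adaptive LBORD of [3].

**Earlier work.** Error rates for clusters have been studied offline through confidence envelopes [10] and Poisson approximation [12]. The closest finite-sample result is Focused BH [9]. Under independence it controls the FDR after any fixed filter of the rejection set, including one that keeps a representative of each cluster. It is offline, and the filter is an input to the procedure. The p-filter [1] and its online counterpart [14] control the FDR for groupings that are supplied to the procedure.

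Here the rejections themselves define the clusters, the procedure is online, and it is never told the merging distance. We know of no earlier cluster FDR bound in this setting.

The expected maximum of the false discovery proportion (FDP) has been studied over time [15] and over rejection sets [13]. For Benjamini–Hochberg-type procedures, such a maximum can cost a factor of order $\log(1/\alpha)$ [4, 13]. Theorem 6.1 has no such factor.

## 3. Preliminaries: LBORD

Fix a summable sequence $1>\beta_1\ge\beta_2\ge\dots\ge0$ with $\beta_1>0$. LBORD, which is the original LORD rule of Javanmard and Montanari [7], rejects hypothesis $i$ when
$$p_i\le\beta_{i-\tau_i}.$$
Here $\tau_i$ is the last rejection before $i$, or $0$ if there is none. Its ordinary FDR is studied in [7, 8]. With suitable levels it attains the first-order offline selection boundary for sparse, randomly placed Gaussian signals [2].

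For integers $d\ge0$ define
$$q_d=1-\prod_{j>d}(1-\beta_j).$$
Then $q_d<1$ and $q_d\le\sum_{j>d}\beta_j$. The usual choice $\sum_j\beta_j=\alpha$ gives $q_d\le\alpha$.

Each index is either a null or a signal, and this labelling is not random.

**Assumption A.** The null p-values are mutually independent, are independent of the signal p-values, and satisfy $P(p_i\le x)\le x$. The joint law of the signal p-values is arbitrary.

## 4. Formalization of Cluster Discoveries

Fix a time $n$, and let $\mathcal R\subseteq\{1,\dots,n\}$ be the set of rejections.

**Definition 4.1 (Clusters).** Split $\{0\}\cup\mathcal R$ wherever consecutive elements differ by more than $d$. The pieces are the *$d$-clusters*. The piece containing $0$ is the *leading cluster*, and the others are *counted*. A counted cluster is *false* if all its members are nulls.

Let $R_d$ and $V_d$ be the numbers of counted and false clusters, and put
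$$\mathrm{FDP}_d=\frac{V_d}{\max(R_d,1)},\qquad \mathrm{FDR}_d(n)=E[\mathrm{FDP}_d].$$

**Remark 4.2.** The case $d=0$ is the ordinary FDR, and $d=1$ corresponds to runs of consecutive rejections, as in [3]. We treat time $0$ as a rejection because LBORD does. Proposition 6.4 covers the convention in which every cluster of $\mathcal R$ is counted.

**Example 4.3.** Following [3], write 1 for a signal, 0 for a null, F for a rejection and T for an acceptance.

```
0011111000000100
TTFFTFFTTTFTTFTT
```

The rejections are $3,4,6,7,11,14$, and only $11$ is a null. For $d=0,1,2,3$ the values of $\mathrm{FDP}_d$ are $\frac16,\frac14,\frac13,0$.

Rejecting hypothesis $5$ as well would lower $R_1$ from 4 to 3. So the number of discoveries is not monotone in the p-values, and the standard monotonicity argument for LORD does not apply.

What replaces that argument is the next lemma. Condition on the signal p-values, and for $0\le a\le n$ let
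$$b_d(a)=\min\{i\in(a+d,n]:\ i\text{ is a signal and }p_i\le\beta_{i-a}\},$$
with $b_d(a)=n+1$ if the set is empty. After the conditioning, $b_d(a)$ is not random.

The event that a $d$-cluster ends at $a$ depends only on p-values with index at most $a+d$. Given this event, the process continues as LBORD on the indices above $a+d$, with last rejection $a$ and fresh null p-values. We call this *running from state $a$*.

**Lemma 4.4.** *Under Assumption A, run from state $a$ and put $b=b_d(a)$.*

*(i) If $b\le n$, then $b$ is rejected, and the later decisions depend only on $p_{b+1},\dots,p_n$.*

*(ii) Let $E_a$ be the event that no null $i\in(a+d,b)$ has $p_i\le\beta_{i-a}$. Then $P(E_a)\ge1-q_d$, and on $E_a$ there is no rejection in $(a,b)$.*

*(iii) If there is a next cluster and it does not contain $b$, then $E_a$ fails. Moreover, that cluster ends at some $a'<b$ with $b_d(a')\le b$.*

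*Proof.* (i) We have $\tau_b\ge a$, so the level at $b$ is at least $\beta_{b-a}\ge p_b$. LBORD remembers only its last rejection.

(ii) The bound follows from independence of the nulls. By the definition of $b$, the first rejection in $(a,b)$, if there is one, is a null $i$ with $p_i\le\beta_{i-a}$.

(iii) The next cluster begins before $b$, so $E_a$ fails. If $b=n+1$, the rest is immediate. Otherwise $b$ is rejected and lies outside the cluster, so $a'+d<b$. Also $p_b\le\beta_{b-a}\le\beta_{b-a'}$, which gives $b_d(a')\le b$. □

## 5. A Fixed Merging Distance

**Theorem 5.1.** *Under Assumption A, $\mathrm{FDR}_d(n)\le q_d$ for all $n$ and $d$. If every hypothesis is a uniform null, then $\mathrm{FDR}_d(n)\to q_d$ as $n\to\infty$.*

*Proof.* Suppose first that all hypotheses are uniform nulls. In the infinite stream the leading cluster ends almost surely, and another cluster follows with probability $q_d$. That cluster is false, as are all later ones. This proves the limit.

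For the bound, write $q=q_d$ and condition on the signal p-values. If $q=0$, Lemma 4.4 shows that no cluster is false, so assume $q>0$.

**Step 1: a chain with dummy clusters.** The ends of successive clusters form a Markov chain on $\{0,\dots,n\}$. From state $a$ one of three things happens:

- a *suspect* step, in which the next cluster exists and omits $b_d(a)$;
- a *safe* step, in which the next cluster contains $b_d(a)$;
- a *stop*, in which there is no next cluster.

If $b_d(a)\le n$ a stop is impossible, and if $b_d(a)=n+1$ a safe step is impossible. Every false cluster comes from a suspect step. By Lemma 4.4, a suspect step has probability $f_a\le q$.

Modify the chain using independent coins. At state $a$, with probability $c_a=(q-f_a)/(1-f_a)$, take a *dummy* step that stays at $a$. Otherwise proceed as before. Call suspect and dummy steps *flagged*. From every state, the next step is now flagged with probability exactly
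$$c_a+(1-c_a)f_a=q.$$

Let $N$ be the total number of steps, not counting the stop, and let $W$ be the number of flagged steps. Both have finite mean. Dummy steps add equally to $W$ and $N$ and do not alter the real clusters. Hence, starting from the end of the leading cluster,
$$\mathrm{FDP}_d\le W/\max(N,1).\tag{5.1}$$

Fix $x\in(0,1)$. For the chain started at $a$, define
$$P_a=E_a[x^N],\qquad A_a=E_a[Wx^{N-1}],\qquad B_a=E_a[(N+1)x^N],$$
$$m_a=E_a[x^N\mid\text{the first outcome is not a flagged step}].$$

**Step 2: the future after a flagged step.** We claim that if a flagged step can lead from $a$ to $a'$, then
$$P_{a'}\le\frac{1-q}{1-qx}\,m_a.\tag{5.2}$$

Let $b=b_d(a)$. If $b\le n$, then $b>a'+d$ and $p_b\le\beta_{b-a'}$, so the chain started at $a'$ rejects $b$. Write $N=Y+M$, where $Y$ counts the steps before the one whose cluster contains $b$.

By Lemma 4.4(i), $M$ depends only on the p-values after $b$ and on coins tossed at states at least $b$. So $M$ is independent of $Y$. When the chain starts at $a$ and its first step is safe, $N$ has this same law as $M$. Thus $E[x^M]=m_a$. If $b=n+1$, put $Y=N$ and $M=0$; again $E[x^M]=m_a=1$.

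Lemma 4.4(iii) shows that a flagged step from a state $s$ with $b_d(s)\le b$ does not reach $b$, and leads to another such state. Every step in the initial streak of flagged steps is therefore counted in $Y$. This gives $P(Y\ge k)\ge q^k$, and so $E[x^Y]\le(1-q)/(1-qx)$. The claim follows.

**Step 3: a recursion.** Let $a'$ be the random state reached from $a$ given a flagged step, and $a''$ the state reached given a safe step. Conditioning on the first outcome gives
$$A_a=qE[P_{a'}+xA_{a'}]+(1-q)xE[A_{a''}],$$
$$B_a=qxE[P_{a'}+B_{a'}]+(1-q)\big(m_a+xE[B_{a''}]\big).$$
The terms involving $a''$ are omitted when $b_d(a)=n+1$. For $\Delta_a=qB_a-A_a$ we obtain
$$\Delta_a=qxE[\Delta_{a'}]+(1-q)xE[\Delta_{a''}]+q\big\{(1-q)m_a-(1-qx)E[P_{a'}]\big\}.$$

The expression in braces is nonnegative by (5.2). Hence $\delta=\min(0,\min_a\Delta_a)$ satisfies $\delta\ge x\delta$, which forces $\delta=0$. We conclude that
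$$E_a[Wx^{N-1}]\le q\,E_a[(N+1)x^N].$$
Integrating over $x\in(0,1)$ gives $E_a[W/\max(N,1)]\le q$. Now use (5.1) and average over the starting state and the signal p-values. □

## 6. A Merging Distance Chosen after Seeing the Data

### 6.1. FDR control

The level $\beta_j$ is used only after a wait of $j$ steps. A false rejection at that level can open a cluster only if $d<j$. At such a distance, every other wait longer than $j$ also separates clusters. So the same waits that create chances for this error also enlarge the denominator. Each waiting time pays for itself, and summing over waiting times covers all distances at once.

**Theorem 6.1.** *Under Assumption A, for all $n$ and $d_0\ge0$,*
$$E\Big[\max_{d\ge d_0}\mathrm{FDP}_d\Big]\le\frac{q_{d_0}}{1-q_{d_0}}.$$
*In particular, the bound holds for the cluster FDR at any data-dependent distance $\hat d\ge d_0$.*

By Theorem 5.1, no bound below $q_{d_0}$ is possible. If $\sum_j\beta_j=\alpha<1$, the bound for an unrestricted choice of $d$ is at most $\alpha/(1-\alpha)$.

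*Proof.* Condition on the signal p-values and write $b(a)=b_0(a)$. A *gap* is a pair of consecutive elements of $\{0\}\cup\mathcal R\cup\{n+1\}$, and its length is their difference. Let $K_j$ be the number of gaps longer than $j$.

For $a\ge0$ and $j\ge1$ with $a+j<b(a)$, define the following objects.

- $I_a$ is the indicator of $a\in\{0\}\cup\mathcal R$.
- $F_{a,j}$ is the event that $a+j$ is the first null $i>a$ with $p_i\le\beta_{i-a}$.
- $E_a$ is the event that no null $i\in(a,b(a))$ has $p_i\le\beta_{i-a}$.
- When $I_a=1$, $L_{a,j}$ is one plus the number of gaps longer than $j$ that end at or before $a$, or begin at or after $b(a)$. When $I_a=0$, set $L_{a,j}=1$.

By Lemma 4.4(i), the pair $(I_a,L_{a,j})$ does not depend on the null p-values in $(a,b(a))$. The events $F_{a,j}$ and $E_a$ depend only on those p-values.

**Step 1: a bound that does not involve $d$.** Fix $d\ge d_0$ and a false $d$-cluster. Let its first member be $a+j$, where $a$ is the preceding element of $\{0\}\cup\mathcal R$. Then $j>d$, $a+j<b(a)$, $I_a=1$, and $F_{a,j}$ occurs. We claim that
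$$R_d\ge L_{a,j}.\tag{6.1}$$

Call a gap *separating* if it is longer than $d$ or ends at $n+1$. There are exactly $R_d+1$ separating gaps. The $L_{a,j}-1$ gaps in the definition of $L_{a,j}$ are separating, because $j>d$.

The gaps immediately before and after our cluster are also separating. Both lie in $[a,b(a)]$, since $b(a)$ is either $n+1$ or a rejected signal, which cannot belong to a false cluster. So $R_d+1\ge L_{a,j}+1$, proving (6.1).

Different false $d$-clusters give different pairs $(a,j)$. Therefore
$$\max_{d\ge d_0}\mathrm{FDP}_d\le T:=\sum_{j>d_0}\ \sum_{a:\,a+j<b(a)}\frac{I_a\mathbf 1\{F_{a,j}\}}{L_{a,j}}.\tag{6.2}$$

**Step 2: comparison with an empty gap.** For $0<l<b(a)-a$, put $u_l=P(p_{a+l}\le\beta_l)$ if $a+l$ is a null, and $u_l=0$ otherwise. Then $u_l\le\beta_l$, and
$$\frac{P(F_{a,j})}{P(E_a)}=\frac{u_j}{\prod_{j\le l<b(a)-a}(1-u_l)}\le\omega_j:=\frac{\beta_j}{\prod_{l\ge j}(1-\beta_l)}.$$

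When $I_a=1$ and $E_a$ occurs, $(a,b(a))$ is itself a gap longer than $j$. In that case $L_{a,j}=K_j$. By the independence noted above,
$$E\left[\frac{I_a\mathbf 1\{F_{a,j}\}}{L_{a,j}}\right]\le\omega_j\,E\left[\frac{I_a\mathbf 1\{E_a\}}{\max(K_j,1)}\right].$$

**Step 3: summation.** For fixed $j$, each $a$ with $a+j<b(a)$ and $I_a\mathbf 1\{E_a\}=1$ begins a different gap longer than $j$. There are at most $K_j$ such indices. Hence
$$E[T]\le\sum_{j>d_0}\omega_j=\frac1{\prod_{l>d_0}(1-\beta_l)}-1=\frac{q_{d_0}}{1-q_{d_0}},$$
because the sum telescopes. □

**Remark 6.2.** The bound does not involve $\beta_1,\dots,\beta_{d_0}$. One may therefore test at level $1/2$, say, for $d_0$ steps after every rejection. This gives the liberal treatment of clusters sought in [3], with a guarantee for the counted clusters at every distance $d\ge d_0$.

**Remark 6.3.** Suppose a counted cluster is called false whenever its *first* member is a null. Then only the gap before it is guaranteed in Step 1, so
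$$R_d\ge\max(1,L_{a,j}-1)\ge L_{a,j}/2.$$
Theorem 6.1 holds for this stricter notion with twice the bound.

### 6.2. Counting the first cluster

Let $\mathrm{FDP}^*_d$ be the proportion of false clusters when we split $\mathcal R$ itself, without adding time $0$, and count every piece.

**Proposition 6.4.** *Write $q=q_0$. Under Assumption A, $E[\mathrm{FDP}_d^*]\le q$ for each $d$. Moreover, with the supremum taken over all $n$ and all streams satisfying Assumption A,*
$$\frac32q-q^2\ \le\ \sup E\Big[\max_{d\ge0}\mathrm{FDP}^*_d\Big]\ \le\ \frac q{1-q}+\frac q2.$$

*Proof.* For fixed $d$, add to the chain of Section 5 an initial state from which testing starts at index $1$. Use $b_0(0)$ as its value of $b$. Lemma 4.4 holds at this state with $q_0$ in place of $q_d$. Choose the dummy probabilities so that every step is flagged with probability $q_0$. The rest of that proof is unchanged.

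For the upper bound on the maximum, use the notation of Theorem 6.1 with $d_0=0$. If $b(0)=n+1$, there is no rejection unless $E_0$ fails, so the expectation is at most $q$.

Suppose instead that $b(0)\le n$. False clusters other than the first contribute at most $T$, since the new denominator is at least $R_d$. If the first cluster is false, then $E_0$ fails and $b(0)$ lies in another cluster. The first cluster thus contributes at most $\frac12\mathbf 1\{E_0^c\}$. Taking expectations proves the upper bound.

For the lower bound, take $M-1$ uniform nulls followed by $K$ blocks. Each block is a signal with p-value $0$ followed by $L-1$ uniform nulls. LBORD makes only finitely many rejections on an infinite stream of uniform nulls. So, as $M\to\infty$, two cases remain.

*Case 1, with limiting probability $q$.* There are rejections before $M$, and all of them precede $M-L$. At distance $L$, the rejections from $M$ onwards form a single cluster, separate from the earlier ones. Hence $\mathrm{FDP}_L^*\ge1/2$.

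*Case 2, with limiting probability $1-q$.* There is no rejection before $M$. The numbers of false rejections in the blocks are i.i.d., and their mean tends to $q/(1-q)$ as $L\to\infty$. Letting $K\to\infty$ and then $L\to\infty$ gives $\mathrm{FDP}^*_0\to q$.

The supremum is therefore at least $q/2+(1-q)q$. □

## 7. Clusters with at Least $r$ Members

In [3], a run must reach length $r$ before it is accepted as a cluster. Fix $d\ge1$ and $r\ge1$. Call a counted $d$-cluster *large* if it has at least $r$ members, and keep only the large clusters as discoveries.

Assumption A is not enough when $r\ge2$ and $q_d>0$. Repeat a block consisting of a signal with p-value $0$, with $d$ p-values equal to $1$ on each side, followed by a long stretch of uniform nulls. Every large cluster is then false. One appears with probability tending to 1 as the number of blocks grows. The following condition excludes this example.

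**Assumption B.** All p-values are independent. Nulls are uniform, and signals satisfy $P(p_i\le x)\ge x$ for $x\in[0,1]$.

Put
$$\theta=1-\prod_{j\le d}(1-\beta_j),\qquad\rho=\theta^{r-1}.$$
After a rejection by LBORD, the probability that the cluster gains a next member which is a null is at most $\theta$. This remains true given the signal p-values. On an infinite stream satisfying Assumption B, the probability that it gains some next member is at least $\theta$. Thus, from any state:

- **(S1)** The next cluster exists and begins with $r$ nulls with probability at most $q_d\rho$, even given the signal p-values.
- **(S2)** On an infinite stream, the next cluster is large or does not exist with probability at least $\rho$.

### 7.1. FDR up to the $t$-th cluster

This is the cluster version of the criterion used in [3, 7].

**Theorem 7.1.** *Let an infinite stream satisfy Assumption B. Use LBORD, except that the level may be any function of the past whenever the last rejection is at most $d$ steps back and its cluster already has $r$ members. Then, for every $t$, the expected number of false clusters among the first $t$ large clusters is at most $tq_d$.*

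With $d=1$ this covers Cluster-Adaptive LBORD for every value of its parameters $m$ and $r$.

*Proof.* Statements (S1) and (S2) concern only the first $r$ members of a cluster, so they still hold.

Start at the end of the leading cluster or of a large cluster. Follow the successive clusters until one is large or there are no more. At each stage, by (S1) and (S2), the conditional probability of finishing with a false large cluster is at most $q_d$ times the conditional probability of finishing. Summing over stages shows that the next large cluster exists and is false with probability at most $q_d$. Add this bound over the first $t$ large clusters. □

### 7.2. FDR at a fixed time

**Theorem 7.2.** *Under Assumption B, for fixed $n$, $d\ge1$ and $r\ge1$, the FDR of the large clusters of LBORD is at most*
$$\frac{\pi^2}{6}\cdot\frac{q_d}{1-q_d}.$$

*Proof.* Let $R$ be the number of large clusters at time $n$. Let $H$ be the number of clusters, including the leading one, that end before $n-d$.

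**Step 1: comparison with an empty gap.** Condition on the signal p-values and on the past up to a state $a<n-d$, and put $b=b_d(a)$. Let $C$ be the number of large clusters so far. Let $M$ be the number of large clusters formed by the rejections in $[b,n]$ alone.

Let $G_a$ be the event that the next cluster is large and false. Both $G_a$ and the event $E_a$ of Lemma 4.4 are determined before $b$, so they are independent of $M$. On $G_a$ we have $R\ge C+1+M$, and on $E_a$ we have $R=C+M$. By (S1) and Lemma 4.4(ii), conditionally,
$$E\left[\frac{\mathbf 1\{G_a\}}{\max(R,1)}\right]\le q_d\rho\,E\left[\frac1{C+1+M}\right]\le\frac{q_d\rho}{1-q_d}E\left[\frac{\mathbf 1\{E_a\}}{R+1}\right].$$
Sum over the states visited and remove the conditioning. The FDR is at most
$$\frac{q_d}{1-q_d}\,E\left[\frac{\rho H}{R+1}\right].\tag{7.1}$$

**Step 2: enough clusters are large.** Extend the stream beyond $n$ by independent uniform p-values. Let $\xi_k$ indicate that the $k$-th counted cluster of the extended stream is large or does not exist. By (S2),
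$$P(\xi_k=1\mid\xi_1,\dots,\xi_{k-1})\ge\rho.$$
We can therefore couple the $\xi_k$ with i.i.d. Bernoulli$(\rho)$ variables $\eta_k\le\xi_k$. Let $T_k$ be the position of the $k$-th success in the sequence $\eta$.

If $H\ge1$, the first $H-1$ counted clusters are complete before time $n$. Hence $R\ge\eta_1+\dots+\eta_{H-1}$. If this sum equals $k-1$, then $H\le T_k$. So in all cases
$$\frac H{R+1}\le\sup_k\frac{T_k}{k}.$$

**Step 3: the constant.** Let $e_1,e_2,\dots$ be standard exponential variables, independent of each other and of $\eta$. Put $\Gamma_k=\rho\sum_{i\le T_k}e_i$. Then the $\Gamma_k$ are the points of a unit-rate Poisson process, and $E[\Gamma_k\mid\eta]=\rho T_k$. Jensen's inequality gives
$$E\left[\frac{\rho H}{R+1}\right]\le E\left[\sup_k\frac{\Gamma_k}k\right].$$

The supremum is at most $x$ exactly when $[0,kx]$ contains at least $k$ points for every $k$. This is the survival event for a branching process with Poisson$(x)$ offspring, explored one individual at a time. Its extinction probability $y$ is $1$ for $x\le1$, and solves $x=-\log y/(1-y)$ for $x>1$. Integrating the tail probability gives
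$$E\left[\sup_k\frac{\Gamma_k}k\right]=\int_0^1\frac{-\log y}{1-y}\,dy=\frac{\pi^2}6.$$
Substitute this into (7.1). □

## 8. Comparison with LORD++

Later versions of LORD gain power by accumulating rewards from all past rejections. That is the feature which conflicts with cluster FDR control.

LORD++ [11] uses weights $\gamma_j\ge0$ summing to 1 and an initial wealth $w_0\le\alpha<1$. If $t_1<t_2<\cdots$ are the rejections before $i$, its level is
$$w_0\gamma_i+(\alpha-w_0)\gamma_{i-t_1}+\alpha\sum_{k\ge2}\gamma_{i-t_k}.$$
Terms for rejections that have not occurred are omitted. This level never exceeds $\alpha$.

**Proposition 8.1.** *Fix $d\ge1$.*

*(i) Suppose a deterministic online procedure has $\mathrm{FDR}_d(n)\le\alpha$ for every $n$ under Assumption A. Take any finite history that produces $c$ counted clusters and ends with $d$ acceptances. If independent uniform nulls follow, the probability of any further rejection is at most $(c+1)\alpha$.*

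*(ii) If $\sum_jj\gamma_j=\infty$, as for the usual weights, the supremum of the cluster FDR of LORD++ under Assumption A is $1$. This holds whether or not the first cluster is counted.*

*Proof.* (i) Regard the history as signals with constant p-values. Any further rejection makes $\mathrm{FDP}_d\ge1/(c+1)$. Apply the assumed bound and let $n\to\infty$.

(ii) Take $L$ signals with p-value $0$, followed by $k+d$ uniform nulls. For $j\le k$, let $D_j$ be the event that $L+j$ is rejected and the next $d$ hypotheses are accepted. Given the past before $L+j$, its probability is at least
$$(1-\alpha)^d\,\alpha\,(\gamma_j+\dots+\gamma_{j+L-2}).$$

Since $\sum_j\sum_{l\ge j}\gamma_l=\infty$, the sum of these bounds can be made arbitrarily large by choosing $k$ and then $L$. The same is true within some residue class of $j$ modulo $d+1$. Along that class, each $D_j$ is decided before the next one begins. The number of events that occur therefore dominates a sum of independent Bernoulli variables with arbitrarily large mean.

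Each $D_j$ that occurs ends a different cluster, and only one cluster contains signals. Hence the FDP tends to 1 in probability along these streams. □

Part (i) says that the permitted chance of a new false cluster is limited by the number of past clusters, however long they were. LBORD meets this requirement because it restarts its levels and keeps no accumulated reward.

## 9. Discussion

Step 2 of Theorem 6.1 is a leave-one-out comparison. Charging a non-rejection with the odds of a rejection is familiar from alpha-investing [5] and from the step-down procedure of [6]. The additional ingredient is inequality (6.1), which gives each waiting time its own denominator. The branching-process calculation in Theorem 7.2 is classical.

Two constants remain open. We do not know whether the factor $1/(1-q_{d_0})$ can be removed from Theorem 6.1. We also do not know whether the bound in Theorem 7.2 can be lowered to $q_d$.

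The results have three limitations. First, Theorem 6.1 allows a data-dependent $d$, but not a data-dependent stopping time or minimum size. Second, a true cluster is only required to contain one signal. For $r\ge2$ this is weaker than the requirement in [3] that the first $r$ members all be signals. LBORD cannot meet that requirement, because on a stream with no adjacent signals every long run violates it. Third, all the bounds need independent nulls, and local dependence would be the most useful extension.

## 10. Conclusion

With independent nulls, LBORD's rejection clusters can be counted as single discoveries. Their worst-case FDR at merging distance $d$ is exactly $q_d$. Choosing the distance from $d\ge d_0$ after seeing the data raises the bound $q_{d_0}$ by a factor of at most $1/(1-q_{d_0})$. Counting the first cluster as well makes the sharp first-order constant $3/2$. Under Assumption B, a prespecified minimum cluster size costs at most a factor $\pi^2/(6(1-q_d))$ over the fixed-distance bound. LORD++ with its usual weights has no cluster FDR bound below 1.
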